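# The Exact Cost of Heterogeneity Aware Adaptive Group Testing When Low-Risk Samples Are Plentiful

Claude

*Autonomous unpublished manuscript*

***Abstract*—Screening programs can often sort their samples into clusters with different prevalence rates. We ask how many tests such a population needs when every zero-error adaptive algorithm is allowed. Samples are independent, tests are noiseless, and pool sizes are unrestricted. Suppose that a fraction $\alpha_c$ of the samples has prevalence $p_c$, that no prevalence lies in $(1/2-\delta,1/2)$, and that the population has at least $\log_2(1/\delta)+K_0$ bits of entropy per expected positive, where $K_0$ is a large absolute constant. We prove that the optimal expected number of tests per sample then converges to exactly $\sum_c\alpha_c h(\min\{p_c,1/2\})$, where $h$ is the binary entropy. The prevalences stay fixed in this limit, and the term $\log_2(1/\delta)$ is necessary. In such a population, a cluster between Ungar's cutoff $0.382$ and $1/2$ costs only its entropy, although by itself it needs one test per sample. We also determine how many low-risk samples this takes. For one low-risk cluster whose prevalence tends to zero, and other prevalences above $1-1/\sqrt2$, the sharp threshold is $2(1-p)-h(p)$ bits of low-risk entropy per sample of prevalence $p<1/2$. Below the threshold, we find the optimum up to a factor $1+o(1)$ when the other prevalences are at least $0.415$.**

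***Index Terms*—Group testing, heterogeneous populations, adaptive algorithms, entropy bound.**

## I. INTRODUCTION

Group testing goes back to Dorfman [1], who observed that one test on a mixture of samples can clear all of them at once. A noiseless pooled test is positive exactly when the pool contains a positive sample. The task is to classify every sample with as few tests as possible on average.

Samples rarely carry the same risk. Symptoms and exposure history separate a population into clusters, and a good algorithm should use these labels. Attia, Chang and Tandon [2] studied this question for two-stage algorithms. They test each cluster separately and relate the resulting gain to the concavity of the cost in the prevalence. In their scheme a high-risk cluster is tested individually. This agrees with Ungar's theorem [3], by which no algorithm beats individual testing on a homogeneous population with prevalence above $(3-\sqrt5)/2\approx0.382$.

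In this paper, we keep the cluster model of [2] and remove the restrictions on the algorithm. We ask what the fundamental limit is, how many tests the labels are worth, and whether the clusters should be tested separately.

*Main contributions:* We determine the optimal cost exactly for every fixed profile that has enough entropy per positive sample and no prevalence just below $1/2$ (Theorem 1). In such a population a sample costs $h(p)$ tests if $p\le1/2$, and one test otherwise. If all prevalences are at most $1/2$, the labels therefore save exactly their mutual information with the infection status (Corollary 1).

The converse comes from a family of lower bounds that strengthen the entropy bound and hold for finite populations (Theorem 2). For one very low-risk cluster together with high-risk clusters, these bounds also identify how many low-risk samples are needed. If the high-risk prevalences are at least $0.415$, they give the asymptotically optimal cost for all cluster sizes (Theorem 3).

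For achievability, we reduce the design of algorithms to one functional inequality (Lemma 2) and prove a Harnack-type estimate for its solutions. This is an existence proof, and its constants are far too large for laboratory use.

*Related work:* The entropy bound and nested testing appear in Sobel and Groll [4]. The problem with unequal prevalences was posed by Sobel [5]. Yao and Hwang [6] characterized the populations for which individual testing is optimal. Other optimality results concern restricted classes, such as order-preserving nested procedures [7]. Conservative two-stage testing is treated in [2], [8].

For general prevalences below $1/2$, the algorithms of [9]–[11] approach the entropy bound. The best of these guarantees [11] exceeds the entropy by three tests per expected positive, plus one. At fixed prevalences this gap is linear in the population size.

The closest work is that of Brier et al. [12], who mix two risk groups to obtain better balanced tests. They report 99% of the entropy efficiency for any prevalence below $1/2$, given a sufficiently large second group with prevalence below $0.18$. The idea that low-risk samples can assist high-risk ones appears there, and our merge move is essentially their algorithm $\mathcal M_1$. Their only lower bound is the entropy. They do not obtain the optimum or the necessary size of the second group.

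Two of our tools have earlier sources. Raising a prevalence with private coins is the idea behind the monotonicity theorem of [13]. Describing catalytic conversions by linear prices, through the Hahn–Banach theorem, is familiar from resource theories [14].

## II. SYSTEM MODEL

A *profile* is a finite formal sum $\nu=\sum_c\alpha_c[p_c]$ with $\alpha_c\ge0$ and $0<p_c<1$. The population $\lfloor N\nu\rfloor$ has $\lfloor\alpha_cN\rfloor$ samples in cluster $c$. Each of them is positive with known probability $p_c$, independently of all others. We write $q_c=1-p_c$. It is convenient not to require $\sum_c\alpha_c=1$.

An algorithm chooses each pool after seeing the earlier outcomes. It may use private randomness, and it must classify every sample correctly with probability one. Let $t(\mathbf n)$ be the least expected number of tests for a population with cluster sizes $\mathbf n$. Then
$$t(\mathbf n)\le t(\mathbf n+\mathbf m)\le t(\mathbf n)+t(\mathbf m),\qquad t(\mathbf m)\le\|\mathbf m\|_1. \tag{1}$$
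The first inequality holds because extra samples can be simulated with coins. By (1) and Fekete's lemma, the optimal expected normalized number of tests
$$T(\nu)=\lim_{N\to\infty}t(\lfloor N\nu\rfloor)/N$$
exists. It is monotone, subadditive, positively homogeneous and 1-Lipschitz in the weights $\alpha_c$.

Logarithms are to base 2, and $h$ is the binary entropy. We define
$$\bar p=\sum_c\alpha_cp_c,\qquad H(\nu)=\sum_c\alpha_ch(p_c),\qquad B(\nu)=\sum_c\alpha_ch(\min\{p_c,\tfrac12\}).$$
When $\sum_c\alpha_c=1$, the best *heterogeneity unaware* cost is $T([\bar p])$. The best cost of *separate testing* is $\sum_c\alpha_cT([p_c])$.

## III. OVERVIEW OF ADAPTIVE GROUP TESTING

The following known bounds serve as our benchmarks.

*Lemma 1 (Known bounds [3], [4], [11]):*

1. $T(\nu)\ge H(\nu)$ for every profile.
2. $T(\nu)\le H(\nu)+3\bar p$ if all $p_c<1/2$.
3. $T([p])=1$ if $p>(3-\sqrt5)/2$.

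Our algorithms are assembled from three moves. Each replaces an input profile by an output profile. For $x,y\in(0,1)$, let $z=x\oplus y:=1-(1-x)(1-y)$.

• *Test:* $[x]\to0$, at cost 1. A sample is tested individually.

• *Merge:* $[x]+(1-x)[y]\to[z]+z[x/z]$, at cost 0. Two samples $X,Y$ with prevalences $x,y$ are treated as one sample of prevalence $z$. If the pair is found to be positive, then $X$ has conditional prevalence $x/z$ and is classified next. If $X$ is negative, then $Y$ is positive. If $X$ is positive, then nothing has been learned about $Y$, and it is returned.

• *Pad:* $(1-x)[y]\to[z]$, at cost 0. This is a merge in which $X$ is a private coin.

Merging preserves entropy:
$$h(x)+(1-x)h(y)=h(z)+zh(x/z). \tag{2}$$
Both sides are the entropy of the distribution $(x,z-x,1-z)$. Identity (2) is a form of the fundamental equation of information [15].

## IV. MAIN RESULTS AND DISCUSSIONS

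### A. The Optimal Number of Tests

Our main result (proved in Appendix D) has no error term.

**Theorem 1:** *There is an absolute constant $K_0\ge4$ with the following property. Let $0<\delta\le1/4$. If no prevalence of $\nu$ lies in $(1/2-\delta,1/2)$ and*
$$H(\nu)\ge\big(\log(1/\delta)+K_0\big)\,\bar p, \tag{3}$$
*then*
$$T(\nu)=\sum_c\alpha_c\,h(\min\{p_c,\tfrac12\}).$$

The number of clusters is arbitrary. Since $h(p)/p\to\infty$ as $p\to0$, every profile satisfies the hypotheses after a large enough cluster of small enough fixed prevalence is added.

Suppose that the theorem applies and that some $p_c$ lies in $(0.382,1/2)$. By Lemma 1, separate testing exceeds the optimum by at least $\alpha_c(1-h(p_c))$. Heterogeneity thus gives a second gain, beyond the concavity gain of [2]. The low-risk samples move the cutoff for individual testing from $0.382$ to $1/2$.

**Corollary 1:** *Under the hypotheses of Theorem 1, suppose that $\sum_c\alpha_c=1$ and all $p_c\le1/2$. Let $V$ and $Z$ be the status and the cluster label of a random sample. Then*
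$$T([\bar p])-T(\nu)=h(\bar p)-\sum_c\alpha_ch(p_c)=I(V;Z).$$

Indeed, $h(\bar p)\ge H(\nu)$, so $[\bar p]$ satisfies (3). This forces $\bar p<1/4$, and Theorem 1 applies to $[\bar p]$. The choice of clusters was left open in [2] for two-stage testing. In the adaptive setting, the best clustering among those covered by Corollary 1 is the one with the largest mutual information.

The formula also holds when each sample has its own risk. The next two statements are proved in Appendix F.

**Corollary 2:** *Fix $0<\delta\le1/4$. Consider $N$ independent samples with prevalences $p_n\in(0,1)$ outside $(1/2-\delta,1/2)$, such that $\sum_nh(p_n)\ge(\log(1/\delta)+K_0)\sum_np_n$. Uniformly over these populations, the optimal expected number of tests is $\sum_nh(\min\{p_n,1/2\})+o(N)$.*

**Proposition 1:** *If $0<\delta\le1/8$ and $\nu=\alpha_0[3\delta]+\alpha_1[1/2-\delta]$ with $\alpha_1>0$, then $T(\nu)>B(\nu)$.*

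For this profile, $H(\nu)/\bar p$ exceeds $\log(1/\delta)-2$ when $\alpha_1/\alpha_0$ is small. Hence condition (3) is best possible up to the additive constant.

### B. Lower Bounds

For $\lambda\in[0,1]$ and $q\in(0,1)$, define
$$\omega_\lambda(q)=\min_{0<Q\le q}\frac{1-\lambda h(Q)}{Q}. \tag{4}$$
The minimum is attained at $\min\{q,Q_\lambda\}$, where $Q_\lambda=1-2^{-1/\lambda}\ge1/2$ and $Q_0=1$. This fact and the next theorem are proved in Appendix A.

**Theorem 2:** *Consider any finite population of independent samples with prevalences $p_n=1-q_n\in(0,1)$. Let $\lambda\in[0,1]$ and $\bar q\in(0,1)$ satisfy*
$$\omega_\lambda(\bar q^2)\ge2\omega_\lambda(\bar q), \tag{5}$$
*and let $\mathcal H$ be a set of samples with $q_n\le\bar q$. The expected number of tests of every zero-error algorithm is at least*
$$\lambda\sum_nh(p_n)+\sum_{n\in\mathcal H}q_n\,\omega_\lambda(q_n). \tag{6}$$
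*In particular, it is always at least $\sum_nh(\min\{p_n,1/2\})$, and $T(\nu)\ge B(\nu)$ for every profile.*

The bound combines two requirements. The outcomes must carry the whole entropy, and every negative sample must appear in a negative pool. For high-risk samples, the second requirement can force biased tests.

### C. How Many Low-Risk Samples Are Needed

We now consider one low-risk cluster together with high-risk clusters:
$$\nu=\alpha_0[p_0]+\sum_{c=1}^C\alpha_c[p_c],\qquad p_c>1-1/\sqrt2\ \text{ for } c\ge1. \tag{7}$$
Let $H_0=\alpha_0h(p_0)$ and $A=\sum_{c\ge1}\alpha_c$. Define
$$\varepsilon=\frac{\log\log(1/p_0)}{\log(1/p_0)},\qquad W=\sum_{c\ge1:\,p_c<1/2}\alpha_c\big(2q_c-h(p_c)\big), \tag{8}$$
$$g_\lambda(p)=\lambda h(p)+(1-p)\,\omega_\lambda(1-p),\qquad \Psi_\lambda=\lambda H_0+\sum_{c\ge1}\alpha_cg_\lambda(p_c),$$
and let $\Psi=\max_{0\le\lambda\le1}\Psi_\lambda$. Note that $g_\lambda(p)=1$ whenever $p\ge1-Q_\lambda$. The following result is proved in Appendix E.

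**Theorem 3:** *There are absolute constants $p^*,K>0$ such that the following hold for every profile (7) with $p_0\le p^*$.*

1. *If $H_0<W$, then $T(\nu)>B(\nu)$.*
2. *If $H_0\ge W+K\varepsilon A$ and no $p_c$ lies in $(1/2-13p_0,1/2)$, then $T(\nu)=B(\nu)$.*
3. *If $p_c\ge0.415$ for all $c\ge1$, then $\Psi\le T(\nu)\le(1+K\varepsilon)\Psi$ for all cluster sizes.*

As $p_0\to0$, the relevant resource is therefore the entropy of the low-risk cluster.

For one high-risk cluster of prevalence $p=1-q<1/2$, the value $\Psi$ has a simple form. Put $\beta=H_0/\alpha_1$. If $\beta\ge2q-h(p)$, then $\Psi/\alpha_1=\beta+h(p)$. Otherwise, $\Psi/\alpha_1$ is the unique $\theta\in[1,2q]$ with
$$\theta\,h(q/\theta)=\beta+h(p). \tag{9}$$
To see this, take $Q=1/2$ or $Q=q/\theta$ in (4), respectively. This bounds every $\Psi_\lambda/\alpha_1$ by the stated value, with equality when $Q_\lambda=Q$.

### D. Achievability Through Prices

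Call $f:(0,1)\to[0,1]$ a *price function* if $f(x)/(1-x)$ is nondecreasing and, for all $x,y\in(0,1)$ and $z=x\oplus y$,
$$f(x)+(1-x)f(y)\le f(z)+zf(x/z). \tag{10}$$
The next lemma (proved in Appendix B) turns bounds on these functions into algorithms.

**Lemma 2:** *For every profile $\nu$ there is a price function $f$ with $T(\nu)\le\sum_c\alpha_cf(p_c)$.*

The last ingredient (proved in Appendix C) says that a price above the entropy at a higher prevalence forces a discount at a low one.

**Lemma 3:** *There are absolute constants $p^*\in(0,10^{-4})$ and $K$ with the following property. Let $f$ be a price function and $p_0\le p^*$. Put $\lambda=f(p_0)/h(p_0)$ and $\kappa=1-\lambda$, and let $\varepsilon$ be as in (8). Then $0\le\kappa\le1$, and*

- *(a) $f(p)\le h(p)+K\kappa p$ for $p^*\le p\le1/2-13p_0$;*
- *(b) $f(p)\le h(p)+\kappa\big(2(1-p)-h(p)+K\varepsilon\big)$ for $1/4\le p\le1/2-13p_0$;*
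- *(c) $f(p)\le g_\lambda(p)+K\varepsilon$ for $1/4\le p<1$.*

The errors in (a) and (b) are proportional to the discount $\kappa$. Enough low-risk samples absorb them completely, which is why we obtain equalities at fixed prevalences.

## V. NUMERICAL EVALUATIONS AND COMPARISONS

The values in this section are evaluations of the formulas above.

• *Size of the threshold:* For $p=0.30,\ 0.35,\ 0.40,\ 0.45$, the threshold $2(1-p)-h(p)$ is $0.519,\ 0.366,\ 0.229,\ 0.107$ bits per high-risk sample.

• *Scarce low-risk samples:* Table I gives the limiting cost per high-risk sample for $p=0.42$, as $p_0\to0$ with $\beta$ fixed. Between the endpoints, the optimum lies strictly between the entropy bound and separate testing. By (9), its slope at $\beta=0$ is $1/\log(1/p)\approx0.80$. The first bits of low-risk entropy thus cost less than one additional test each.

**TABLE I.** Tests per high-risk sample for $p=0.42$.

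| $\beta$ | 0 | 0.0485 | 0.0943 | 0.1375 | 0.1785 |
|---|---|---|---|---|---|
| Entropy bound | 0.9815 | 1.0300 | 1.0757 | 1.1190 | 1.1600 |
| Optimum | 1.0000 | 1.0400 | 1.0800 | 1.1200 | 1.1600 |
| Separate testing | 1.0000 | 1.0485 | 1.0943 | 1.1375 | 1.1785 |

• *Moderate prevalences:* Lemma 2 also gives exact answers far outside the range of (3). Applying (10) at $(x,y)=(1/8,3/7)$ and $(1/4,1/3)$ gives
$$8f(\tfrac18)+3f(\tfrac13)+7f(\tfrac37)\le14,$$
with equality for $f=h$. Hence prevalences $(1/8,1/3,3/7)$ with fractions $(8,3,7)/18$ have optimal cost exactly $7/9\approx0.778$. By Lemma 1, separate testing costs more than $0.783$.

## VI. CONCLUSION

We found the exact zero-error adaptive cost of heterogeneous populations that have enough entropy per positive sample and no prevalence just below $1/2$. For one very low-risk cluster and other prevalences above $1-1/\sqrt2$, we located the threshold at which this cost is reached. We also found the asymptotic cost below the threshold when those prevalences are at least $0.415$.

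We do not know whether $0.415$ can be lowered to Ungar's cutoff. It also remains open how small $K_0$ can be, and what the optimum becomes when the number of stages or the pool size is bounded.

## APPENDIX A
## PROOF OF THEOREM 2

With $Q=e^{-u}$, we have
$$\frac{d}{du}\,\frac{1-\lambda h(Q)}{Q}=\frac{1-\lambda\log\frac1{1-Q}}{Q}.$$
This is positive exactly when $Q<Q_\lambda$, which locates the minimum in (4). The derivative of $\psi(u)=\omega_\lambda(e^{-u})$ is the positive part of this expression. It is nondecreasing in $u$, so $\psi$ is convex.

It follows that $\psi(u+u')-\psi(u)-\psi(u')$ is nondecreasing in each variable. By (5), it is nonnegative for $u,u'\ge\ln(1/\bar q)$. Induction then gives, for every nonempty $S\subseteq\mathcal H$,
$$\sum_{n\in S}\omega_\lambda(q_n)\le\omega_\lambda\Big(\prod_{n\in S}q_n\Big). \tag{11}$$

By conditioning on its coins, we may assume that the algorithm is deterministic. We may also delete tests whose outcomes are known in advance. Call a sample *cleared* once it has appeared in a negative test. Let $Q_i$ be the probability that test $i$ is negative, given the earlier outcomes. We use three facts.

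*Fact 1: Every negative sample is eventually cleared.* Otherwise, making it positive would change no outcome.

*Fact 2: $\mathbb E\sum_ih(Q_i)=\sum_nh(p_n)$.* The outcomes and the statuses determine each other, so this is the chain rule for entropy.

*Fact 3: If test $i$ contains a set $S$ of uncleared samples, then $Q_i\le\prod_{n\in S}q_n$.* Fix the statuses outside $S$. If the all-negative pattern on $S$ agrees with the earlier outcomes, then so does every pattern on $S$, because $S$ meets no earlier negative test. The conditional probability of the all-negative pattern is therefore either $0$ or $\prod_{n\in S}q_n$.

Let $S_i$ be the set of uncleared members of $\mathcal H$ in test $i$. Fact 3, (4) and (11) give
$$1-\lambda h(Q_i)\ge Q_i\sum_{n\in S_i}\omega_\lambda(q_n).$$
This also holds if $S_i$ is empty. The right side is the expected weight cleared by test $i$, where $n\in\mathcal H$ has weight $\omega_\lambda(q_n)$. Summing over tests and using Facts 1 and 2 proves (6).

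Finally, take $\lambda=1$, $\bar q=1/2$ and $\mathcal H=\{n:p_n\ge1/2\}$. Condition (5) holds because $\omega_1(1/2)=0$. Since $q\,\omega_1(q)=1-h(q)$ for $q\le1/2$, the last assertion follows. ∎

## APPENDIX B
## PROOF OF LEMMA 2

### A. One Move

We first show that a move with input $\mu^{\rm in}$, output $\mu^{\rm out}$ and cost $k$ satisfies
$$T(\nu+a\mu^{\rm in})\le T(\nu+a\mu^{\rm out})+ak \tag{12}$$
for every profile $\nu$ and every $a\ge0$. This is clear for the test move.

For a merge, the second output exists only after the first has been classified. We handle this delay by pipelining. Fix $N$ and put $m=\lfloor aN\rfloor$. Take $N$ copies of $\lfloor N\nu\rfloor$, together with $Nm$ samples $X$ of prevalence $x$ and $\lfloor(1-x)Nm\rfloor$ samples $Y$ of prevalence $y$. This population differs from $\lfloor N^2(\nu+a\mu^{\rm in})\rfloor$ by $O(N)$ samples. Keep the $Y$-samples in a queue, followed by an unlimited supply of simulated ones.

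We run $N$ rounds. In each round, pair $m$ new $X$-samples with the first $m$ samples of the queue. Then run an optimal algorithm on the virtual population consisting of:

- one new copy of $\lfloor N\nu\rfloor$;
- the $m$ pairs, each treated as one sample;
- the $X$-members of the pairs found positive in the preceding round.

A pool of virtual samples is a pool of the underlying samples, so these tests can be performed. Both members of a negative pair are classified. In the third group, a negative $X$ shows that its partner is positive. The partner of a positive $X$ returns to the front of the queue.

A round reveals only the statuses of its virtual samples. Also, the event $\{X\vee Y=1,\ X=1\}$ equals $\{X=1\}$. By induction, given the past, the pending pairs and the unused or returned samples are independent. The pending pairs have their prior law conditioned on being positive, and the other samples have their prior law.

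Hence each virtual population consists of independent samples, with prevalences $z$ and $x/z$ in its second and third groups. The third group is empty in the first round, and its size is $\mathrm{Bin}(m,z)$ afterwards. By (1), each round costs at most $t(\lfloor N(\nu+a\mu^{\rm out})\rfloor)+O(\sqrt N)$ tests on average.

The total number of returns is $\mathrm{Bin}((N-1)m,x)$. Thus the expected number of real $Y$-samples that are never drawn is $O(N)$. Only $O(N)$ other samples remain unclassified after the last round. We test all these samples individually and obtain
$$t(\lfloor N^2(\nu+a\mu^{\rm in})\rfloor)\le N\,t(\lfloor N(\nu+a\mu^{\rm out})\rfloor)+O(N^{3/2}).$$
Dividing by $N^2$ proves (12).

For the pad move, let the $X$-samples be coins that are hidden from the subroutine, and omit the third group. A virtual pool containing a positive coin is answered without a test. After each round, $Y$ is classified if its coin is negative and is returned otherwise. The same estimates apply.

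### B. Many Moves

Let $E$ be the real vector space of finite signed sums of the symbols $[x]$, ordered coefficientwise. For $\xi\in E$, define
$$F(\xi)=\inf\Big\{\sum_ja_jk_j:\ \xi\le\sum_ja_j(\mu_j^{\rm in}-\mu_j^{\rm out})\Big\}.$$
The infimum is over finite families of moves with weights $a_j\ge0$. The functional $F$ is nonnegative and sublinear, and test moves show that it is finite.

We claim that $T(\nu)\le F(\nu)$. Take a feasible family for $\nu$, with total input $\mu^{\rm in}$, total output $\mu^{\rm out}$ and total cost $k$. Then $\nu+\mu^{\rm out}\le\mu^{\rm in}$. The family may consume its own outputs, so we run it in $R$ small steps. Monotonicity and repeated use of (12) give, for $0\le i<R$,
$$T\Big(\frac{(i+1)\nu+\mu^{\rm out}}R\Big)\le T\Big(\frac{i\nu+\mu^{\rm in}}R\Big)\le T\Big(\frac{i\nu+\mu^{\rm out}}R\Big)+\frac kR.$$
Therefore $T(\nu)\le k+T(\mu^{\rm out})/R$. Letting $R\to\infty$ proves the claim.

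By the Hahn–Banach theorem, there is a linear functional $\phi\le F$ on $E$ with $\phi(\nu)=F(\nu)$. Put $f(x)=\phi([x])$. Since $F(-[x])=0$, we have $f\ge0$. Every move satisfies $\phi(\mu^{\rm in}-\mu^{\rm out})\le k$. For the three moves, this gives $f\le1$, inequality (10), and the monotonicity of $f(x)/(1-x)$. Finally, $T(\nu)\le\phi(\nu)=\sum_c\alpha_cf(p_c)$. ∎

## APPENDIX C
## PROOF OF LEMMA 3

For a function $\tau$ on $(0,1)$, write $\hat\tau(x)=\tau(x)/(1-x)$ and $\check\tau(x)=\tau(x)/x$. The function $\hat h$ is increasing, with $\hat h(1/2)=2$. The function $\check h$ is decreasing, with $\log(1/x)\le\check h(x)\le\log(e/x)$.

We work with functions that satisfy the reverse of (10). That is, for $z=x\oplus y$,
$$\tau(z)+z\tau(x/z)\le\tau(x)+(1-x)\tau(y). \tag{13}$$
Dividing by $1-z$ gives the equivalent form
$$\hat\tau(z)-\hat\tau(y)\le\frac{\tau(x)-z\tau(x/z)}{1-z}=\frac{x}{1-z}\big(\check\tau(x)-\check\tau(x/z)\big). \tag{14}$$
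By (2), equality holds for $\tau=h$.

We also need a simple decomposition. If $13x\le w\le1/2$, then
$$w=w_0\oplus\underbrace{x\oplus\cdots\oplus x}_{m\text{ times}},\qquad w_0\in[13x,14x],\quad 0\le m\le2w/x. \tag{15}$$
Indeed, replacing $w$ by $(w-x)/(1-x)$ removes one $x$ and lowers $w$ by an amount between $x/2$ and $x$.

### A. A Harnack-Type Estimate

**Lemma 4:** *Let $0<x\le10^{-4}$. Let $\tau$ be bounded and measurable, satisfy (13), and be nonnegative on $[x,2/5]$. Then $\check\tau(w)\le401\,\check\tau(x)$ for every $w\in[13x,1/2]$.*

*Proof:* Put $J=\int_{3x}^{12x}\tau(w)\,dw$. The map $y\mapsto z=x\oplus y$ preserves the measure $dy/(1-y)$. Integrate (14) against this measure, from $y=3x$ to the point where $z=1/3$.

The left side telescopes. Its upper boundary term is nonnegative, so it is at least
$$-\int_{3x}^{4x}\frac{\tau(y)}{(1-y)^2}\,dy\ge-2J.$$
On the right side, $x/z\in[3x,1/3]$, so $\tau(x/z)\ge0$. Since $\int_0^{1/3}(1-z)^{-2}dz=1/2$, the right side is at most
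$$\frac{\tau(x)}2-\int_{1/12}^{1/3}z\,\tau(x/z)\,dz=\frac{\tau(x)}2-\int_{3x}^{12x}\frac{x^2}{w^3}\tau(w)\,dw\le\frac{\tau(x)}2-\frac J{1728x}.$$
Since $J$ is finite and $2\le1/(3456x)$, we obtain $J\le1728\,x\,\tau(x)$.

Next fix $w\in[13x,14x]$. For $w_1\in[3x,4x]$, define $w_2$ by $w_1\oplus w_2=w$. Then $w_2\in[9x,12x]$ and $w_1/w\in[3/14,4/13]$. Hence (13) gives $\tau(w)\le\tau(w_1)+\tau(w_2)$. We integrate over $w_1$ and use $|dw_2/dw_1|=(1-w)/(1-w_1)^2\ge1/2$. This gives $x\tau(w)\le3J$, and so $\tau(w)\le5184\,\tau(x)$.

For a general $w\in[13x,1/2]$, use (15). At each step $x/z\in[x,1/13]$, so by (13) the positive part of $\tau$ grows by at most $\tau(x)$. Therefore
$$\tau(w)\le(5184+2w/x)\,\tau(x)\le401\,(w/x)\,\tau(x).\qquad∎$$

### B. Comparing Two Prevalences

Let $L=\log(1/p_0)$, so that $\varepsilon=(\log L)/L$. We take $p^*$ small enough that $L$ exceeds any absolute constant required below. The constants in $O(\cdot)$ are absolute and do not depend on $p^*$. Define
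$$\sigma=f-\lambda h,\qquad M=\sup_{p_0\le x\le2/5}\frac{\sigma(x)}{h(x)},\qquad\tau=Mh-\sigma.$$
Then $\sigma(p_0)=0$, $\sigma(1/2)\le\kappa$ and $0\le M<\infty$. The function $\tau$ is bounded, and it is measurable because $\hat f$ is monotone. It satisfies (13), it is nonnegative on $[p_0,2/5]$, and $\check\tau(p_0)=M\check h(p_0)$.

We claim that
$$\hat\sigma(p)\le\hat\sigma(p')+O(\varepsilon M)\qquad\text{if } p\ge10^{-4}\text{ and }p+13p_0\le p'\le\tfrac12. \tag{16}$$
Write $p'=p\oplus d$, so that $13p_0\le d\le1/2$. Put $\Delta=\hat h(p')-\hat h(p)\in(0,2]$. The claim is equivalent to
$$\hat\tau(p')-\hat\tau(p)\le M\Delta+O(\varepsilon M).$$

First let $13p_0\le w\le\min\{d,L^{-2}\}$. Then $w/(w\oplus p)\in[p_0,2/5]$. Inequality (14) and Lemma 4 at $x=p_0$ give
$$\hat\tau(p\oplus w)-\hat\tau(p)\le2\tau(w)\le802\,wM\check h(p_0)\le1604\,M/L. \tag{17}$$
If $d\le L^{-2}$, taking $w=d$ proves the claim.

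Now let $d>L^{-2}$, and define $s$ by
$$s\Delta=\hat\tau(p')-\hat\tau(p)-1604\,M/L.$$
We may assume $s>0$. Fix any $x\in[p_0,L^{-2}/14]$ and decompose $d$ as in (15). Here $m\ge1$, since $d>14x$. Put $z_0=p\oplus w_0$ and $z_j=x\oplus z_{j-1}$, so that $z_m=p'$. By (17),
$$\hat\tau(z_m)-\hat\tau(z_0)\ge s\Delta\ge s\big(\hat h(z_m)-\hat h(z_0)\big).$$
Thus $\hat\tau-s\hat h$ does not decrease on some step from $z_{j-1}$ to $z_j$. The function $\tau-sh$ also satisfies (14). Applying it on this step gives
$$(\check\tau-s\check h)(x)\ge(\check\tau-s\check h)(x/z_j),\qquad 2x\le x/z_j\le10^4x.$$

Start at $x=p_0$ and repeat this replacement until $x$ first exceeds $L^{-2}/14$. The final value $x_*$ lies in $[p_0,2/5]$, so $\check\tau(x_*)\ge0$. Also $\check h(x_*)\le3\log L$. Consequently,
$$(M-s)\,\check h(p_0)\ge-3s\log L.$$
Since $\check h(p_0)\ge L$, we get $s\le M/(1-3\varepsilon)$. Together with $\Delta\le2$, this proves (16).

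### C. Bounding $M$ by the Discount

Taking $p'=1/2$ in (16), we find an absolute constant $K_1$ such that
$$\sigma(p)\le(1-p)(2\kappa+K_1\varepsilon M),\qquad10^{-4}\le p\le\tfrac12-13p_0. \tag{18}$$
We show that
$$\kappa\ge0\quad\text{and}\quad M=O(\kappa). \tag{19}$$
This is immediate if $M\le\kappa$, so assume $M>\kappa$. Then $\tau(1/2)\ge M-\kappa>0$. Lemma 4 with $w=1/2$ gives $\check\tau(x)\ge2(M-\kappa)/401$ for all $x\in[p_0,10^{-4}]$. Hence $\tau/h$ is bounded away from zero on this interval.

It follows that $M$ is the supremum of $\sigma/h$ over $[10^{-4},2/5]$. Since $M\ge0$, inequality (18) forces $2\kappa+K_1\varepsilon M\ge0$, and then
$$M\le\frac{2\kappa+K_1\varepsilon M}{h(10^{-4})}.$$
Choose $p^*$ so that $K_1\varepsilon\le h(10^{-4})/2$. Then $M\le4\kappa/h(10^{-4})$, which proves (19). Also $\kappa\le1$, because $f\ge0$.

### D. The Three Estimates

We have $f-h=\sigma-\kappa h$, so (18) and (19) give (b).

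For (a), use $\sigma\le Mh$ on $[p_0,2/5]$ and (18) above $2/5$. Together with (19), these give $f(p)-h(p)\le O(\kappa)$. Since $p\ge p^*$, this is at most $K\kappa p$ for an absolute constant $K$.

For (c), put $p'=1-Q_\lambda\le1/2$. If $p\ge p'$, then $f(p)\le1=g_\lambda(p)$. If $p<p'$, then
$$g_\lambda(p)=\lambda h(p)+(1-p)\frac{1-\lambda h(p')}{1-p'}.$$
For $p\le p'-13p_0$, estimate (c) follows from (16), $f(p')\le1$ and $M=O(1)$. For $p'-13p_0<p<p'$, we have
$$g_\lambda(p)\ge1-\lambda\big(h(p')-h(p)\big)\ge f(p)-O(p_0).\qquad∎$$

## APPENDIX D
## PROOF OF THEOREM 1

Theorem 2 gives $T(\nu)\ge B(\nu)$. For the upper bound, assume $\nu\ne0$. Take $p^*$ and $K$ from Lemma 3, and set
$$r=\min\{p^*,\delta/13\},\qquad K_0=K+\log(13e/p^*).$$
Call a cluster *low* if $p_c\le r$, *middle* if $r<p_c\le p^*$, *upper* if $p^*<p_c\le1/2-\delta$, and *top* if $p_c\ge1/2$. Every cluster has one of these types.

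Let $H_{\rm low}$ be the entropy of the low clusters. For $p>r$, we have
$$h(p)\le p\log(e/r)\le p\big(\log(1/\delta)+\log(13e/p^*)\big).$$
Hence (3) implies $H_{\rm low}\ge K\bar p$.

To a low cluster $c$, assign the fraction $\eta_c=\alpha_ch(p_c)/H_{\rm low}$ of every upper cluster. Let $\nu_c$ be the low cluster together with its share. Take the price function that Lemma 2 provides for $\nu_c$, and apply Lemma 3(a) with $p_0=p_c$. This is allowed because $13p_c\le\delta$. We obtain
$$T(\nu_c)\le H(\nu_c)+\kappa\big(K\eta_c\bar p-\alpha_ch(p_c)\big)\le H(\nu_c).$$

A middle cluster by itself costs at most its entropy, by Lemma 2 and the inequality $\kappa\ge0$ in Lemma 3. Top clusters are tested individually. Subadditivity now gives $T(\nu)\le B(\nu)$. ∎

## APPENDIX E
## PROOF OF THEOREM 3

### A. Lower Bounds

Let $\mathcal H$ be the union of the clusters $c\ge1$. Theorem 2 gives $T(\nu)\ge\Psi_\lambda$ whenever (5) holds for some $\bar q\ge\max_{c\ge1}q_c$.

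For part 1, take $\bar q=\max\{1/2,q_1,\dots,q_C\}$. Then $\bar q^2<1/2$, so $\omega_1(\bar q^2)>0=\omega_1(\bar q)$. By continuity, (5) holds for all $\lambda$ near 1.

For $q\ge Q_\lambda$, substitution in (4) gives
$$\omega_\lambda(q)=\lambda\log\frac{Q_\lambda}{1-Q_\lambda}=1+\lambda\log Q_\lambda. \tag{20}$$
The derivative of this expression at $\lambda=1$ is $-2$. Since $g_\lambda(p)=1$ for $p\ge1/2$, the left derivative of $\Psi_\lambda$ at $\lambda=1$ is $H_0-W$. If $H_0<W$, then $\Psi_\lambda>\Psi_1=B(\nu)$ for $\lambda$ slightly below 1. This proves part 1.

For part 3, take $\bar q=0.585$ and $a=\bar q^2$. As long as $Q_\lambda\ge\bar q$, we have $\Psi_\lambda=\lambda H_0+A$, which is nondecreasing in $\lambda$. So $\Psi$ is attained at some $\lambda$ with $Q:=Q_\lambda\in[1/2,\bar q]$. By (20) and $1/\lambda=\log\frac1{1-Q}$, condition (5) becomes
$$2a\log\frac1Q+(1-2a)\log\frac1{1-Q}\ge h(a).$$
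The left side decreases for $Q\le2a$, and $2a>\bar q$. At $Q=\bar q$ it exceeds $0.929$, while $h(a)<0.927$. Hence (5) holds, and $T(\nu)\ge\Psi$.

### B. Upper Bounds

Take the price function that Lemma 2 provides for $\nu$, and define $\lambda$ and $\kappa$ as in Lemma 3. Under the hypotheses of part 2, Lemma 3(b) and $f\le1$ give
$$T(\nu)\le B(\nu)+\kappa(W+K\varepsilon A-H_0)\le B(\nu).$$
Theorem 2 gives the reverse inequality.

For part 3, Lemma 3(c) gives $T(\nu)\le\Psi_\lambda+K\varepsilon A$. Since $A=\Psi_0\le\Psi$, this is at most $(1+K\varepsilon)\Psi$. ∎

## APPENDIX F
## PROOFS OF COROLLARY 2 AND PROPOSITION 1

### A. Corollary 2

The lower bound is Theorem 2. For the upper bound, put $D=\log(1/\delta)+K_0$. Test the samples with $p_n\ge1/2$ individually. They satisfy $h(p_n)\le Dp_n$, so the hypothesis still holds for the remaining samples.

Fix a finite grid in $(0,1/2-\delta]$ that contains $1/2-\delta$ and has gaps at most $\eta\le1/2$, including the gap from zero. Raise each remaining $p_n$ to the next grid point by pairing the sample with a private coin of bias at most $2\eta$. The entropy of a sample does not decrease, and it grows by at most $h(\eta)$. Its prevalence grows by at most $\eta$.

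Fix $r\in(0,1/4)$ with $h(r)\ge2Dr$, and add $\lceil\eta N/r\rceil$ simulated samples of prevalence $r$. The resulting profile satisfies (3). By (1), the convergence defining $T$ is uniform over bounded profiles on a fixed finite set of prevalences.

Classify this population using Theorem 1. Then test individually the real samples whose coins are positive. The total expected cost is at most
$$\sum_nh(\min\{p_n,\tfrac12\})+\big(h(\eta)+\eta/r+2\eta\big)N+o(N).$$
Letting $\eta\to0$ completes the proof. ∎

### B. Proposition 1

We use the conventions of Appendix A. Let $n_1$ be the size of the cluster with prevalence $1/2-\delta$, and put $\gamma=1-h((1+\delta)/2)>0$. By Fact 2, the excess over the entropy is $\mathcal R=\mathbb E\sum_i(1-h(Q_i))$.

Call a test *solitary* if it has exactly one uncleared member and that member is in this cluster. Such a test determines its sample, so there are at most $n_1$ of them. Each satisfies
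$$Q_i\le\frac{1+\delta}2+\frac{1-h(Q_i)}\gamma.$$

Consider any other test with $j\ge1$ uncleared members from this cluster. It has at least two uncleared members in total. Fact 3 gives
$$Q_i\le(\tfrac12+\delta)(1-3\delta)<\frac{1-\delta}2,\qquad jQ_i\le j(5/8)^j<1.$$
Hence $jQ_i\le(1-h(Q_i))/\gamma$.

Counting the cleared samples of this cluster with Fact 1, we get
$$(\tfrac12+\delta)n_1\le\frac{1+\delta}2\,n_1+\frac{\mathcal R}\gamma.$$
Therefore $T(\nu)\ge B(\nu)+\alpha_1\gamma\delta/2$. ∎
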